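\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3cm,bottom=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\sK}{\mathsf K}
\newcommand{\fq}{\mathfrak q}
\allowdisplaybreaks

\begin{document}

\title{\bf An Evans--Krylov Theorem for Markov Regime-Switching Systems, Uniform in the Switching Rates}
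\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regularity of the optimal value function and the optimal stochastic policy in continuous-time control with Markov regime-switching and controlled volatility. Model-free learning rules for these systems never use the switching generator, yet the classical estimates for the functions being learned blow up with the switching rates. We prove an Evans--Krylov $C^{2,\kappa}$ estimate for the coupled Hamilton--Jacobi--Bellman (HJB) system that is uniform over all generators. The exponent is independent of the number $L$ of regimes, and the constant is at most $e^{CL}$. The estimate is governed by the total variation of the resolvent of the chain, which we show is at most $2(L-1)$. The exponential order is sharp: in dimension at least seven, with two actions and uniformly smooth data, the Hessian can be as large as $e^{cL}$. As an application, the optimal policy is a H\"older continuous function of the stochastic matrix $(I-Q)^{-1}$, where $Q$ is the generator. It therefore converges in fast-switching limits with any number of time scales, and it can be estimated from snapshots of the regime with a sample size that does not depend on the rates.
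\end{abstract}

\section{Introduction}

An actor-critic method represents a value function and a policy within prescribed function classes and fits both to observed trajectories. How rich these classes must be depends on the regularity of the optimal value function. In continuous time the question is most delicate when the action affects the volatility, because the optimal policy is then a function of the Hessian of the value function. A modulus of continuity for the policy thus requires a modulus of continuity for second derivatives.

The exploratory formulation of continuous-time reinforcement learning is due to \citet{wzz}, and its martingale theory of policy evaluation and policy gradient to \citet{jza,jzb}. \citet{tzz} establish regularity for the exploratory HJB equation, and \citet{joz} use parabolic regularity to bound the error of sampling actions on a grid. \citet{zlz} extend policy evaluation and policy gradient to diffusions modulated by an exogenous Markov chain with generator $Q$. Their learning rules rest on It\^o's formula for a classical value function, and a central feature of these rules is that $Q$ does not appear in them. This raises the question of whether the functions to be learned are regular independently of $Q$. If they are not, a learner who knows nothing about the rates cannot fix the critic and actor classes in advance.

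Earlier work approaches this question along three lines. The first treats a fixed generator. The coupling term is moved to the right-hand side, and the theorem of \citet{evans82} and \citet{krylov87} is applied in each regime. The resulting constant grows with the largest switching rate. The Harnack inequalities for cooperative systems of \citet{agm} and \citet{bs} also involve the size of the coupling.

The second line is singular perturbation. One prescribes a family such as $Q=\varepsilon^{-1}Q_1+Q_0$ and identifies an averaged problem as $\varepsilon\to0$; see \citet{evans89} and \citet{yz}. In a related direction, \citet{pr} study the robustness of optimal control to an incorrect regime-switching model. These results concern convergence along families of models, rather than second-derivative estimates over all generators.

The third line conditions on the path of the chain. For a fixed policy this yields a scalar linear equation with coefficients that are rough in time, and Schauder theory tolerates such roughness \citep{kp}. The argument does not apply to the HJB system, since the controller does not know the future regimes. Even for scalar equations, \citet{dkl} single out measurable time dependence as a major difficulty of the nonlinear theory.

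The obstacle to a uniform estimate is that a generator has no preferred scale. At spatial scale $r$, transitions much faster than $r^{-2}$ average the regimes and much slower ones are invisible. As $r$ decreases, groups of regimes separate and the averaged equation changes. The rates need not be well separated, and the chain may be non-reversible and have transient states.

This paper answers the question and determines the order of the constant. We measure the number of time scales of the chain by the total variation $\cV(Q)$ of its resolvent, and we show that $\cV(Q)\le2(L-1)$ for every generator on $L$ regimes. We then prove an interior $C^{2,\kappa}$ estimate for convex elliptic systems in which the chain enters only through a factor $e^{C\cV(Q)}$ (Theorem \ref{thm:interior}). For the optimal value function $V$ of the finite-horizon problem this gives
\[
\sup_Q\ \sup_{t,i}\ \|D^2V(t,\cdot,i)\|_{C^\kappa(\R^d)}\le e^{CL},
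\]
with $C$ and $\kappa$ independent of $L$ (Theorem \ref{thm:value}). Next we construct models in which the Hessian and the H\"older constant of the optimal policy grow exponentially in $L$ (Theorem \ref{thm:lower}). Finally, we deduce that the optimal policy depends H\"older continuously on $(I-Q)^{-1}$ (Theorem \ref{thm:stability}). To our knowledge, no second-derivative estimate uniform over all generators was previously available for controlled volatility.

Several ingredients come from elsewhere. The iteration by quadratic polynomials follows \citet{caffarelli}, and the idea of borrowing regularity from an averaged equation is that of \citet{al}. The closest analogue we know is the uniform H\"older estimate of \citet{nz} for linear homogenization without separation of scales. Our corrector is a perturbed test function in the sense of \citet{evans89}, and our averaging step is an approximate form of the identity of \citet{seever} for positive projections. Exceptional scales are counted with a monotone quantity, as in \citet{cn}. Here that quantity is the mean size of a random spanning forest \citep{ca,ag}.

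Section \ref{sec:form} states the problem and the scalar results that we use. Section \ref{sec:reg} proves the uniform estimates, and Section \ref{sec:lower} proves the matching lower bound. Section \ref{sec:app} contains the applications, and Section \ref{sec:concl} concludes.

\section{Problem formulation and Preliminaries}\label{sec:form}

Let $\alpha$ be a Markov chain on a set $\mathcal M$ of $L$ regimes, with an arbitrary generator $Q=(q_{ij})$, and let $W$ be an independent Brownian motion. The state in $\R^d$ follows
\[
dX_s=b(s,X_s,\alpha_s,a_s)\,ds+\sigma(s,X_s,\alpha_s,a_s)\,dW_s,\qquad s\in[t,T],
\]
with actions in $\mathcal A$, running reward $r(t,x,i,a)$, terminal reward $h(x)$ and discount rate $\beta\ge0$. Put $c=\frac12\sigma\sigma^\top$. We write $\mathbb S_\Lambda$ for the symmetric $d\times d$ matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$.

\begin{assumption}\label{ass}
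There are constants $K,\Lambda\ge1$ such that:
\begin{itemize}
\item[(i)] $\mathcal A$ is a compact metric space carrying a probability measure $\lambda$ of full support, and $b,\sigma,r$ are continuous in $a$;
\item[(ii)] $b,c,r$ are bounded by $K$ and are $K$-Lipschitz in $(t,x)$;
\item[(iii)] $c$ takes values in $\mathbb S_\Lambda$;
\item[(iv)] $h\in C^3(\R^d)$, and its derivatives of orders one to three are bounded by $K$.
\end{itemize}
\end{assumption}

A stochastic policy $\pi(a\mid t,x,i)$ is a density with respect to $\lambda$. Its exploratory state $\widetilde X$ has the drift and covariance averaged under $\pi$. At temperature $\gamma\ge0$ its value is
\[
J(t,x,i;\pi)=\E_{t,x,i}\Big[\int_t^Te^{-\beta(s-t)}\int_{\mathcal A}(r-\gamma\log\pi)\,\pi\,d\lambda\,ds+e^{-\beta(T-t)}h(\widetilde X_T)\Big].
\]
Set $G_i(t,x,a,p,M)=b\cdot p+\tr(cM)+r$, with the coefficients evaluated at $(t,x,i,a)$, and
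\[
H_i(t,x,p,M)=\gamma\log\int_{\mathcal A}e^{G_i/\gamma}\,d\lambda\quad(\gamma>0),\qquad H_i=\max_{a}G_i\quad(\gamma=0).
\]
The optimal value function $V_i=V(\cdot,\cdot,i)$ solves the HJB system
\begin{equation}\label{eq:hjb}
\partial_tV_i+H_i(t,x,\nabla V_i,D^2V_i)+(QV)_i-\beta V_i=0,\qquad V_i(T,\cdot)=h.
\end{equation}
For $\gamma>0$ the optimal policy is given by
\begin{equation}\label{eq:gibbs}
\gamma\log\pi^*(a\mid t,x,i)=G_i(t,x,a,\nabla V_i,D^2V_i)-H_i(t,x,\nabla V_i,D^2V_i).
\end{equation}
It is convenient to work with
\[
U_i=V_i-e^{-\beta(T-t)}h.
\]
This function solves \eqref{eq:hjb} with terminal value zero and with $r$ replaced by $r+e^{-\beta(T-t)}(b\cdot\nabla h+\tr(cD^2h))$, which is again bounded and Lipschitz. Whenever we work with $U$, the symbol $H_i$ refers to this modified reward.

For a vector indexed by regimes, $|\cdot|$ is the maximum norm. For an $L\times L$ matrix, $\|\cdot\|$ is the induced norm, that is, the largest absolute row sum. For a $d\times d$ matrix, $|\cdot|$ is the operator norm. We write $\|\cdot\|_{k+\kappa}$ for the $C^{k,\kappa}(\R^d)$ norm in $x$, maximized over regimes, and $B_r$ for the ball of radius $r$ at the origin. A quadratic polynomial means a polynomial of degree at most two. In Sections \ref{sec:form}, \ref{sec:reg} and \ref{sec:app}, constants $C$ depend at most on $d,\Lambda,K,T,\beta$ and the H\"older exponent. They never depend on $L$, $Q$ or $\gamma$.

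\begin{definition}
The class $\mathfrak F$ consists of the convex functions $F$ on symmetric $d\times d$ matrices such that, for all $M,M'$, there is $A\in\mathbb S_\Lambda$ with $F(M)-F(M')=\tr(A(M-M'))$. Given $F_1,\dots,F_L\in\mathfrak F$ and $u=(u_i)$, we write $F(D^2u)$ for the vector $(F_i(D^2u_i))_i$.
\end{definition}

This class is closed under convex combinations and locally uniform limits. An increment of $H_i$ lies between the minimum and the maximum over $a$ of the corresponding increment of $G_i$. In particular, $H_i(t,x,p,\cdot)\in\mathfrak F$.

We use three classical facts about scalar equations.
\begin{itemize}
\item[(F1)] \emph{Krylov--Safonov} \citep[Chapter 4]{krylov87}. There is $\kappa_1=\kappa_1(d,\Lambda)\in(0,1)$ with the following property. Let $\tau\le1$, and let $z$ be a bounded continuous strong solution of $\partial_tz+\tr(AD^2z)+\xi\cdot\nabla z=g$ on $[0,\tau]\times B_{7/8}$, with measurable $A\in\mathbb S_\Lambda$ and $|\xi|\le1$. If $\tau=1$, or if $z(\tau,\cdot)$ is $1$-Lipschitz, then the $C^{\kappa_1}(B_{3/4})$ norm of $z(0,\cdot)$ is at most $C(1+\sup|z|+\sup|g|)$.
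\item[(F2)] \emph{Evans--Krylov} \citep[Chapters 4, 6 and 9]{cc}. There is $\kappa_0=\kappa_0(d,\Lambda)\in(0,1)$ with the following property. Let $F\in\mathfrak F$ with $|F(0)|\le1$, and let $\varphi$ be H\"older continuous with $|\varphi|\le1$. Then $F(D^2v)=0$ in $B_{1/2}$, $v=\varphi$ on $\partial B_{1/2}$, has a unique classical solution. For $\rho<1/2$, its $C^{2,\kappa_0}(B_\rho)$ norm is bounded in terms of $d,\Lambda,\rho$. It has a modulus of continuity on $\overline B_{1/2}$ depending only on $d$, $\Lambda$ and the H\"older bound of $\varphi$.
\item[(F3)] \emph{Schauder estimate with rough time dependence} \citep{kp}. Let $A(t,x)\in\mathbb S_\Lambda$ and $g(t,x)$ be measurable in $t$ and bounded in $C^\kappa(\R^d)$. The bounded solution of $\partial_tz+\tr(AD^2z)=g$ with terminal value zero satisfies $\sup_t\|z\|_{2+\kappa}\le C(\sup_t\|g\|_\kappa+\sup|z|)$. Here $C$ also depends on the H\"older bound of $A$, but not on the length of the time interval.
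\end{itemize}

For a fixed generator, $QU$ is a bounded linear term of order zero. The scalar theory \citep{krylov87,wang92,lieberman} and iteration in this term give a unique solution $U$ in the parabolic H\"older space $C_b^{1+\kappa/2,2+\kappa}([0,T]\times\R^d)$ for small $\kappa$. We use this fact only qualitatively.

We also use the maximum principle for systems. At a point where $u_i(x)$ is maximal over both $x$ and $i$, we have $(Qu)_i\le0$. Moreover, $Q$ annihilates functions that do not depend on the regime. Hence every scalar barrier is a barrier for the system, whatever $Q$ is.

The first lemma transfers (F1) to linear systems by conditioning on the regime path.

\begin{lemma}\label{lem:ks}
Let $\tau\le1$ and $w\in C^{1,2}([0,\tau]\times B_1;\R^L)$ with $|w|\le1$. Suppose that at every $(t,x,i)$ there are $A\in\mathbb S_\Lambda$ and $|\xi|\le1$ such that
\[
|\partial_tw_i+\tr(AD^2w_i)+\xi\cdot\nabla w_i+(Qw)_i|\le1.
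\]
If $\tau=1$, then $|w(0,x)-w(0,y)|\le C|x-y|^{\kappa_1}$ on $B_{3/4}$, with $C=C(d,\Lambda)$. If $\tau<1$ and $w(\tau,\cdot)$ is within $\varepsilon\le1$ of a $1$-Lipschitz function, the same bound holds with an additional term $2\varepsilon$.
\end{lemma}

\begin{proof}
A pair $(A,\xi)$ that works at one point works nearby with $1$ replaced by $2$. By a partition of unity we may therefore take $A$ and $\xi$ smooth on $[0,\tau]\times\overline B_{7/8}$, with a continuous right-hand side $g$ satisfying $|g|\le2$.

Fix a piecewise constant regime path $\omega$. Let $X$ be the diffusion with coefficients $A(s,\cdot,\omega_s)$ and $\xi(s,\cdot,\omega_s)$, and let $\zeta$ be the minimum of $\tau$ and its exit time from $B_{7/8}$. The function
\[
z^\omega(t,x)=\E_{t,x}\Big[w(\zeta,X_\zeta,\omega_\zeta)-\int_t^\zeta g(s,X_s,\omega_s)\,ds\Big]
\]
is bounded by $3$ and solves a scalar equation covered by (F1). Changing its terminal value by at most $\varepsilon$ changes it by at most $\varepsilon$. Thus $z^\omega(0,\cdot)$ satisfies the asserted bound for every $\omega$. It\^o's formula for the switching diffusion gives $w_i(0,x)=\E_i[z^\alpha(0,x)]$. The law of $\alpha$ does not depend on $x$, so the bound passes to $w_i$.
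\end{proof}

\section{Regularity under regime-switching}\label{sec:reg}

This section proves the uniform estimates. We first show that the resolvent of the chain can change appreciably on only $O(L)$ scales. We then show that on every other scale a solution is well approximated by quadratic polynomials. Iterating gives the interior estimate, which we finally apply to the HJB system.

\subsection{The time scales of the generator}

For $s\ge0$ let $R_s=(I-sQ)^{-1}$. This is a stochastic matrix: its $i$th row is the law of the chain started from $i$ at an independent exponential time of mean $s$. It satisfies
\begin{equation}\label{eq:res}
sQR_s=R_s-I.
\end{equation}

\begin{definition}
The resolvent variation of $Q$ is $\displaystyle\cV(Q)=\int_0^1\|\partial_sR_s\|\,ds$.
\end{definition}

Note that $\cV(r^2Q)\le\cV(Q)$ for $r\le1$.

\begin{proposition}[Bound on the resolvent variation]\label{prop:forest}
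Every generator on $L$ regimes satisfies $\cV(Q)\le2(L-1)$.
\end{proposition}

\begin{proof}
A forest is a set $f$ of directed edges between distinct regimes that has no cycle and has at most one edge leaving each regime. Following the edges from $i$ leads to a regime with no outgoing edge, called the root of $i$. Let $N(f)\in\{0,\dots,L-1\}$ be the number of edges, and let $\mathbb P_s$ be the probability on forests proportional to
\[
s^{N(f)}\prod_{(k,l)\in f}q_{kl}.
\]
The matrix-forest theorem \citep{ca} states that $(R_s)_{ij}=\mathbb P_s(\text{the root of $i$ is $j$})$.

For any function $\psi$ of the forest, $s\,\partial_s\E_s\psi=\E_s[\psi\,(N-\E_sN)]$. For fixed $i$, the events that the root of $i$ is $j$ form a partition. Hence
\[
s\|\partial_sR_s\|\le\E_s|N-\E_sN|.
\]
Let $N'$ be an independent copy of $N$. Since $N-N'$ is an integer,
\[
\E_s|N-\E_sN|\le\E_s|N-N'|\le\E_s(N-N')^2=2\operatorname{Var}_sN=2s\,\partial_s\E_sN.
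\]
Dividing by $s$ and integrating gives $\cV(Q)\le2\E_1N\le2(L-1)$.
\end{proof}

\begin{remark}
With $q=\max_i|q_{ii}|$ we have $\|\partial_sR_s\|=\|QR_s^2\|\le\min(2q,2/s)$, so also $\cV(Q)\le2+2\log^+q$. The variation can be far below both bounds. If the regime is redrawn from a fixed distribution at a constant rate, then $\cV(Q)\le2$ for every rate and every $L$.
\end{remark}

\subsection{Approximation by an averaged equation}

The next lemma treats a scale across which the resolvent hardly changes. Its constants must not depend on $L$. For this reason the proof does not decompose the chain into recurrent classes, and it uses compactness only for the data of a single regime.

\begin{lemma}\label{lem:approx}
There is $C_0=C_0(d,\Lambda)$ such that for every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,d,\Lambda)\in(0,1)$ with the following property. Let $F_i\in\mathfrak F$ with $|F_i(0)|\le1$, let $u\in C^2(B_1;\R^L)$, and suppose that
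\[
\|R_\delta-R_{1/\delta}\|\le\delta,\qquad |u|\le1,\qquad|F(D^2u)+Qu|\le\delta\quad\text{in }B_1.
\]
Then there is a vector $P$ of quadratic polynomials such that, with $e=F(D^2P)+QP$,
\[
|u-P|\le\varepsilon+C_0|x|^{2+\kappa_0}\ \text{ in }B_{1/4},\qquad|e(0)|\le\varepsilon,\qquad|\nabla e|\le C_0\delta\ \text{ in }B_1.
\]
\end{lemma}

\begin{proof}
We write $o(1)$ for a quantity that tends to zero with $\delta$, uniformly in $L$, $Q$, $F$, $u$ and the regime. Put $\Pi=R_{1/\delta}$. By \eqref{eq:res} and the identity $\Pi^2-\Pi=(\Pi-R_\delta)\Pi+\delta R_\delta Q\Pi$,
\begin{equation}\label{eq:pi}
\|Q\Pi\|\le2\delta,\qquad\|\Pi^2-\Pi\|\le3\delta.
\end{equation}

\textbf{Step 1. The solution is almost fixed by $\Pi$.} There are $A_i(x)\in\mathbb S_\Lambda$ with $|\tr(A_iD^2u_i)+(Qu)_i|\le2$. Lemma \ref{lem:ks} therefore bounds $u$ in $C^{\kappa_1}(B_{3/4})$. Fix $x_0\in\overline B_{1/2}$ and let $y=u-R_\delta u(x_0)$. For $|x-x_0|<1/4$,
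\[
\big|y_i-\delta\tr(A_iD^2y_i)-\delta(Qy)_i\big|\le|u_i(x)-u_i(x_0)|+2\delta\le C_1\delta^{\kappa_1/2}\Big(1+\frac{|x-x_0|^2}{\delta}\Big).
\]
The barrier $C_1\delta^{\kappa_1/2}(1+2d\Lambda+|x-x_0|^2/\delta)$ exceeds $2$ on the boundary of this ball when $\delta$ is small. The maximum principle gives $|y(x_0)|\le C\delta^{\kappa_1/2}$. Since $\|R_\delta-\Pi\|\le\delta$,
\begin{equation}\label{eq:fixed}
|u-\Pi u|=o(1)\quad\text{on }\overline B_{1/2}.
\end{equation}

\textbf{Step 2. Regimes linked by $\Pi$ have almost the same data.} For a regime $i$ and a function $\psi$ of two regimes, write
\[
\langle\psi\rangle_i=\sum_{k,l}\Pi_{ik}\Pi_{kl}\,\psi(k,l).
\]
If $z\in\R^L$ and $|z|\le1$, then, with products of vectors taken entrywise,
\begin{equation}\label{eq:variance}
\langle(z_k-z_l)^2\rangle_i=\big[2\Pi\big(z(z-\Pi z)\big)+(\Pi^2-\Pi)(z^2)\big]_i\le2|z-\Pi z|+3\delta.
\end{equation}
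Define the averaged operators $\overline F_k=\sum_l\Pi_{kl}F_l\in\mathfrak F$. The right-hand side of \eqref{eq:variance} is $o(1)$ for $z=u(x)$ with $x\in\overline B_{1/2}$, by \eqref{eq:fixed}. After normalization it is also $o(1)$ for $z=\overline F(M)$ with $M$ fixed, by \eqref{eq:pi}.

The pairs $p_k=(u_k|_{\overline B_{1/2}},\overline F_k)$ lie in the set $\mathcal X$ of pairs $(\varphi,\Phi)$ such that $|\varphi|\le1$, $\varphi$ obeys the H\"older bound of Step 1, $\Phi\in\mathfrak F$ and $|\Phi(0)|\le1$. This set depends only on $d$ and $\Lambda$, and it is compact for locally uniform convergence. By equicontinuity its topology is given by the metric
\[
\operatorname{dist}(p,p')=\sum_n2^{-n}\min\{1,|z_n(p)-z_n(p')|\},
\]
where the $z_n$ are the evaluations at countable dense sets of points $x$ and matrices $M$. Hence $\langle\operatorname{dist}(p_k,p_l)\rangle_i=o(1)$.

Let $v_k$ solve
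\[
\overline F_k(D^2v_k)=0\ \text{ in }B_{1/2},\qquad v_k=u_k\ \text{ on }\partial B_{1/2}.
\]
By the estimates and the uniqueness in (F2), the solution map from $\mathcal X$ to $C^2(\overline B_\rho)$ is continuous for every $\rho<1/2$. It is thus bounded and uniformly continuous, and
\begin{equation}\label{eq:close}
\big\langle\|v_k-v_l\|_{C^2(\overline B_\rho)}\big\rangle_i=o(1)\qquad\text{for each fixed }\rho<1/2.
\end{equation}

\textbf{Step 3. An approximate solution.} Put $w=\Pi v$ and $g=F(D^2w)$. Since $w_k-v_k=\sum_l\Pi_{kl}(v_l-v_k)$, we obtain, locally uniformly in $B_{1/2}$,
\begin{align*}
(\Pi g)_i&=\sum_k\Pi_{ik}F_k(D^2v_k)+o(1)&&\text{by \eqref{eq:close}}\\
&=\langle F_l(D^2v_l)\rangle_i+o(1)&&\text{by \eqref{eq:pi}}\\
&=\langle F_l(D^2v_k)\rangle_i+o(1)&&\text{by \eqref{eq:close}}\\
&=\sum_k\Pi_{ik}\overline F_k(D^2v_k)+o(1)=o(1).
\end{align*}
It follows that $R_\delta g=o(1)$ locally uniformly as well.

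By (F2), $g$ is locally bounded in $C^{\kappa_0}$. Let $\tilde g$ be its mollification at scale $\delta^{1/4}$, and set $\tilde w=w+\delta R_\delta\tilde g$. On each fixed $B_\rho$ with $\rho<1/2$, we have $\tilde w-w=o(1)$ in $C^2$. Moreover, \eqref{eq:res} gives
\[
Q\tilde w=Q\Pi v+R_\delta\tilde g-\tilde g=-g+o(1).
\]
Therefore $F(D^2\tilde w)+Q\tilde w=o(1)$ in $B_\rho$.

\textbf{Step 4. Comparison.} The functions $u_k$ and $v_k$ agree on $\partial B_{1/2}$ and have a common modulus of continuity. Fix $\rho\in(1/4,1/2)$, depending on $\varepsilon,d,\Lambda$, so that $|u-v|\le\varepsilon/2$ on $\partial B_\rho$. By \eqref{eq:fixed}, $|u-\tilde w|\le\varepsilon/2+o(1)$ there. The difference $u-\tilde w$ solves a linear system with coefficients in $\mathbb S_\Lambda$ and right-hand side $o(1)$. A multiple of $1-|x|^2$ is a barrier, so $|u-w|\le\varepsilon/2+o(1)$ in $B_\rho$.

Let $P^v$ be the vector of second-order Taylor polynomials of $v$ at the origin, and set
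\[
P=\Pi P^v+\delta R_\delta g(0).
\]
The bound on $u-P$ follows from (F2) when $\delta$ is small. Since $F(D^2P)=g(0)$, identity \eqref{eq:res} gives $e=R_\delta g(0)+Q\Pi P^v$. The first term is a constant vector of size $o(1)$. The second has coefficients of size at most $C\delta$, by \eqref{eq:pi}. This proves the two bounds on $e$.
\end{proof}

\subsection{The interior estimate}

We now iterate Lemma \ref{lem:approx}. At scales where its hypothesis fails, we keep the current polynomial and lose a fixed factor.

\begin{theorem}[Evans--Krylov estimate uniform in the rates]\label{thm:interior}
Let $0<\kappa<\kappa_0$ and $F_1,\dots,F_L\in\mathfrak F$. Let $u\in C^2(B_1;\R^L)$ be bounded and satisfy
\[
|F(D^2u)+Qu|\le A_0|x|^\kappa\quad\text{in }B_1.
\]
Then for every $r\le1$ there is a vector $P$ of quadratic polynomials with
\begin{equation}\label{eq:pointwise}
\sup_{B_r}|u-P|\le e^{C(1+\cV(Q))}\big(\sup|u|+|F(0)|+A_0\big)\,r^{2+\kappa},
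\end{equation}
where $C=C(d,\Lambda,\kappa)$. In particular, every bounded classical solution of $F(D^2u)+Qu=f$ in $B_1$ satisfies
\[
\|u\|_{C^{2,\kappa}(B_{1/2})}\le e^{C(1+\cV(Q))}\big(\sup|u|+|F(0)|+\|f\|_{C^\kappa(B_1)}\big).
\]
\end{theorem}

\begin{proof}
Choose $\theta\le1/4$ with $C_0\theta^{\kappa_0}\le\theta^\kappa/2$ and $(1+2C_0)\theta\le\theta^\kappa$. Let $\delta$ be given by Lemma \ref{lem:approx} for $\varepsilon=\theta^{2+\kappa}/2$, and put $r_n=\theta^n$. Call $n\ge0$ \emph{quiet} if
\[
\|R_{\delta r_n^2}-R_{r_n^2/\delta}\|\le\delta,
\]
and \emph{active} otherwise.

\textbf{Step 1. Counting the active scales.} At most $C$ indices have $r_n^2/\delta>1$. For any other active index, the integral of $\|\partial_sR_s\|$ over $[\delta r_n^2,r_n^2/\delta]\subset(0,1]$ exceeds $\delta$. Each $s$ belongs to at most $C$ of these intervals. Hence there are at most $C(1+\cV(Q))$ active indices.

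\textbf{Step 2. The iteration.} Let $E_0=\sup|u|+|F(0)|+2A_0/\delta$, which we may assume positive. Define $E_{n+1}=\theta^\kappa E_n$ if $n$ is quiet, and $E_{n+1}=\theta^{-2}E_n$ if $n$ is active. Then $E_n\ge r_n^\kappa E_0$, so
\begin{equation}\label{eq:source}
A_0r_n^\kappa\le\delta E_n/2.
\end{equation}
We construct vectors $P_n$ of quadratic polynomials such that, with $e_n=F(D^2P_n)+QP_n$,
\begin{equation}\label{eq:induction}
\sup_{B_{r_n}}|u-P_n|\le E_nr_n^2,\qquad|e_n(0)|\le E_n,\qquad r_n\sup_{B_{r_n}}|\nabla e_n|\le\delta E_n/2.
\end{equation}
Start with $P_0=0$. If $n$ is active, $P_{n+1}=P_n$ satisfies \eqref{eq:induction} at level $n+1$.

Suppose that $n$ is quiet. Define
\[
\hat u(x)=\frac{(u-P_n)(r_nx)}{E_nr_n^2},\qquad\hat Q=r_n^2Q,\qquad\hat F_i(M)=\frac{F_i(D^2P_{n,i}+E_nM)+(QP_n)_i(0)}{E_n}.
\]
Then $\hat F_i\in\mathfrak F$, $|\hat u|\le1$ and $|\hat F(0)|=|e_n(0)|/E_n\le1$. Moreover,
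\[
\big(\hat F(D^2\hat u)+\hat Q\hat u\big)(x)=\frac{(F(D^2u)+Qu)(r_nx)-e_n(r_nx)+e_n(0)}{E_n}.
\]
By \eqref{eq:source} and \eqref{eq:induction}, this has norm at most $\delta$ in $B_1$. Since $n$ is quiet, Lemma \ref{lem:approx} applies to $\hat Q$. It gives a polynomial $\hat P$ with residual $\hat e=\hat F(D^2\hat P)+\hat Q\hat P$. Put $P_{n+1}(x)=P_n(x)+E_nr_n^2\hat P(x/r_n)$. Then
\[
e_{n+1}(x)=e_n(x)-e_n(0)+E_n\hat e(x/r_n).
\]
The three bounds in \eqref{eq:induction} at level $n+1$ follow, respectively, from
\[
\varepsilon+C_0\theta^{2+\kappa_0}\le\theta^{2+\kappa},\qquad\varepsilon\le\theta^\kappa,\qquad\theta(\delta/2+C_0\delta)\le\theta^\kappa\delta/2.
\]

\textbf{Step 3. Conclusion.} By Step 1, $E_n\le e^{C(1+\cV(Q))}r_n^\kappa E_0$. This proves \eqref{eq:pointwise}. For the last assertion, apply \eqref{eq:pointwise} after rescaling the ball of radius $1/4$ around each $x_0\in B_{3/4}$, with $F_i-f_i(x_0)$ in place of $F_i$. Then use the characterization of H\"older norms by polynomial approximation \citep[Section 3.3]{krylov96}.
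\end{proof}

Thus every exponent below the scalar Evans--Krylov exponent is available for the system. Regime-switching affects only the constant.

\subsection{The optimal value function and the optimal policy}

From now on, fix $\kappa=\kappa(d,\Lambda)$ with $0<\kappa<\min(\kappa_0,\kappa_1)$.

\begin{theorem}[Uniform regularity of the value function]\label{thm:value}
Let Assumption \ref{ass} hold. For every $L$, every generator $Q$ and every $\gamma\ge0$,
\[
\sup_{t\in[0,T]}\Big(\|U(t)\|_{2+\kappa}+\|\partial_tU(t)\|_\kappa+\|QU(t)\|_\kappa\Big)\le e^{C(1+\cV(Q))}\le e^{2CL}.
\]
If $\gamma>0$, the same bound holds for $\gamma\sup_{t,a}\|\log\pi^*(a\mid t,\cdot,\cdot)\|_\kappa$.
\end{theorem}

\begin{proof}
The maximum principle gives $|U|\le C$. Let $N_0=1+\sup_t\|U(t)\|_2$, which is finite.

\textbf{Step 1. The time derivative.} For small $s>0$, the quotient $w=(U(\cdot+s)-U)/s$ satisfies on $[0,T-s]\times\R^d$ a linear system
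\[
\partial_tw_i+\tr(A_iD^2w_i)+\xi_i\cdot\nabla w_i+(Qw)_i-\beta w_i=g_i,
\]
with $A_i\in\mathbb S_\Lambda$, $|\xi_i|\le K$ and $|g|\le CN_0$. Since $U(T)=0$, the terminal value of $w_i$ converges uniformly as $s\to0$ to $-H_i(T,\cdot,0,0)$. This limit is bounded and Lipschitz, with constants independent of $Q$. The maximum principle gives $|w|\le CN_0$.

We apply Lemma \ref{lem:ks} to $w/(CN_0)$ around each point, after a parabolic rescaling by the factor $1/K$. Letting $s\to0$ yields
\begin{equation}\label{eq:time}
\sup_t\|\partial_tU(t)\|_\kappa\le CN_0.
\end{equation}

\textbf{Step 2. Freezing the coefficients.} Fix $(t,x_0)$ and define
\[
F_i(M)=H_i\big(t,x_0,\nabla U_i(t,x_0),M\big)+\partial_tU_i(t,x_0)-\beta U_i(t,x_0).
\]
Then $F_i\in\mathfrak F$ and $|F(0)|\le CN_0$. By the HJB system, Assumption \ref{ass} and \eqref{eq:time},
\[
|F(D^2U)+QU|(t,x)\le CN_0|x-x_0|^\kappa\qquad\text{for }|x-x_0|<1.
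\]
Apply \eqref{eq:pointwise} at every $x_0$. With $\Xi=e^{C(1+\cV(Q))}$, we obtain $\sup_t\|U(t)\|_{2+\kappa}\le\Xi N_0$.

\textbf{Step 3. Interpolation.} Since $|U|\le C$, interpolation gives $N_0\le C(\Xi N_0)^{2/(2+\kappa)}$, and so $N_0\le C\Xi^{2/\kappa}$. This bounds $U$ and, by \eqref{eq:time}, also $\partial_tU$. The bound on $QU$ follows from the HJB system, and the bound on the policy from \eqref{eq:gibbs}. Finally, $1+\cV(Q)\le2L$ by Proposition \ref{prop:forest}.
\end{proof}

For fixed $L$ and $\gamma>0$, the optimal policies of all generators therefore lie, at each time, in a single bounded set of H\"older functions. The same is true of the Hessians of the value functions. The coupling term $QV=QU$ also stays bounded, although the entries of $Q$ do not.

\section{Dependence on the Number of Regimes}\label{sec:lower}

This section shows that the exponential growth in Theorem \ref{thm:value} cannot be improved in general. We work in $\R^7$, write $x=(y,z)\in\R^4\times\R^3$, and use the cubic
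\[
Y_0(x)=y_1(z_1^2+z_2^2-2z_3^2)+y_2z_1z_2+y_3z_1z_3+y_4z_2z_3.
\]
It is harmonic. The linear map $x\mapsto D^2Y_0(x)$ is injective, because the $zz$ block determines $y$ and the $y_1z$ block determines $z$. Both properties hold for every element of the connected set $\cO=\{Y_0\circ O:O\in SO(7)\}$.

The idea is that $Y_0$ is linear in four of the seven variables. Shrinking these variables reduces the volume of a box much faster than it reduces the size of $Y_0$ on the box. A bounded number of regimes can rotate the cubic, so the coordinates can be shrunk in turn. After a full cycle the box is a cube again, and the second derivatives have grown.

\subsection{One regime as an operator}

Let $F(M)=\max\{\tr(c_1M),\tr(c_2M)\}$ with $c_1,c_2$ positive definite. For $\tau\ge0$ and continuous $f$ of polynomial growth, define
\[
\cT_{F,\tau}f(x)=\sup_N\E f(x+\sqrt\tau\,N_{\mathbf e}).
\]
Here $N$ ranges over continuous martingales starting at zero with $d\langle N\rangle/dt\in\{2c_1,2c_2\}$, and $\mathbf e$ is an independent exponential time of mean one. This is the value of controlling the volatility during one holding time of mean $\tau$.

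The operator commutes with adding constants and is nonexpansive in the supremum norm. It preserves convexity and Lipschitz constants. For Lipschitz $f$, it is continuous in $\tau\ge0$ in the supremum norm. It\^o's formula gives the usual verification identity
\begin{equation}\label{eq:verify}
\cT_{F,\tau}\big(v-\tau F(D^2v)\big)=v
\end{equation}
for $v\in C^2$ with derivatives of polynomial growth.

For a symmetric matrix $B$ with $|B|\le1/2$, put $F_B(M)=\tr M+(\tr(BM))^+$. A \emph{word of length $m$} is a composition of $m$ operators $\cT_{F_B,\tau}$, each with its own $B$ and its own $\tau\in(0,1]$. We use the weighted norm
\[
\|f\|_*=\sup_x\frac{|f(x)|}{(1+|x|)^{12}}.
\]
The moments of $N_{\mathbf e}$ are uniformly bounded, so each of these operators is Lipschitz for $\|\cdot\|_*$ with an absolute constant. For $Y\in\cO$, let $\cU(Y,\eta)$ be the set of convex Lipschitz functions $u$ such that $\|u-\fq-Y\|_*\le\eta$ for some quadratic polynomial $\fq$.

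\begin{lemma}\label{lem:offset}
There is $\eta_0>0$ with the following property. If $u\in\cU(Y,\eta_0)$ with quadratic polynomial $\fq$, then $M_0=D^2\fq$ satisfies $\tr M_0\ge|M_0|/2\ge1$. If also $u\in C^2$, then $\sup|D^2u|\ge1$.
\end{lemma}

\begin{proof}
Let $\phi$ be a fixed radial mollifier. Since $D^2Y$ is linear,
\[
0\le D^2(\phi*u)(x)=M_0+D^2Y(x)+O\big(\eta_0(1+|x|)^{12}\big).
\]
There is a point $x_0$, with $|x_0|$ independent of $Y\in\cO$, where $D^2Y$ has an eigenvalue at most $-20$. Choose $\eta_0$ so that the error term has norm at most $1$ at $0$ and at $x_0$. Then $M_0\ge-I$, and the largest eigenvalue of $M_0$ is at least $19$. Hence $|M_0|\ge19$ and $\tr M_0\ge|M_0|-6\ge|M_0|/2$. Also $|D^2(\phi*u)(0)|\ge18$, which gives the last claim.
\end{proof}

\subsection{Steering the Taylor polynomial}

Let $\cJ$ be the span of the monomials of degrees $3$ to $11$, with a Euclidean norm. Let $jf\in\cJ$ denote the corresponding part of the Taylor expansion of $f$ at the origin. The next lemma shows that a word of bounded length can prescribe this part exactly.

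\begin{lemma}\label{lem:steer}
For each $Y\in\cO$ there are $\eta,\delta,m,C_2>0$ with the following property. If $u\in\cU(Y,\eta)$ and $Y'\in\cJ$ with $|Y'-Y|\le\delta$, then there are a word $S$ of length at most $m$ and a quadratic polynomial $\fq'$ such that
\[
|Su-\fq'-Y'|\le C_2|x|^{12}\quad\text{on }\R^7.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $Y$, but not on $u$.

\textbf{Step 1. Smoothing.} Consider the word
\[
\sK=(\cT_{F_0,1})^7=(I-\Delta)^{-7}=\frac1{6!}\int_0^\infty s^6e^{-s}e^{s\Delta}\,ds.
\]
On the unit ball, $|D^ke^{s\Delta}f|\le C\|f\|_*s^{-k/2}(1+s)^6$ for $k\le12$. So $\sK f$ has twelve derivatives there, bounded by $C\|f\|_*$. In particular $j\sK$ is bounded for $\|\cdot\|_*$. Together with the growth bound for $|x|\ge1$, this shows that $\sK f$ differs from its Taylor polynomial of degree $11$ by at most $C\|f\|_*|x|^{12}$ on all of $\R^7$. The operator $\sK$ fixes $Y$, and it changes any polynomial only by terms of lower degree.

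\textbf{Step 2. Available directions.} We claim that the vectors $j\sK(\xi\cdot x-s)^+$, for $\xi\in\R^7$ and $s\in\R$, generate $\cJ$ as a convex cone. Otherwise some nonzero linear functional $\ell$ on $\cJ$ is nonnegative on all of them. Fix $\xi$ and put $\psi(s)=\ell(j\sK(\xi\cdot x-s)^+)\ge0$.

Let $k_s(v)=(v-s)^+$ for $s\ge0$, and $k_s(v)=(s-v)^+$ for $s<0$. This function differs from $(v-s)^+$ by an affine function. For $2\le n\le11$,
\[
(\xi\cdot x)^n=n(n-1)\int_\R s^{n-2}k_s(\xi\cdot x)\,ds.
\]
The integral converges in $\|\cdot\|_*$, because $\|k_s(\xi\cdot x)\|_*=O(|s|^{-11})$ as $|s|\to\infty$. The case $n=2$ gives $\int\psi=0$, so the continuous function $\psi$ vanishes. Therefore $\ell(j\sK(\xi\cdot x)^n)=0$ for $3\le n\le11$ and all $\xi$. These powers span $\cJ$, and $j\sK$ is invertible on $\cJ$ by Step 1. Hence $\ell=0$, a contradiction.

We can thus fix finitely many functions $g_k=(\xi_k\cdot x-s_k)^+$, $1\le k\le m'$, such that the vectors $j\sK g_k$ generate $\cJ$ as a convex cone. The pairs $(\xi_k,s_k)$ may be multiplied by any small positive constant.

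\textbf{Step 3. Realizing these directions.} Let $\eta\le\eta_0$ and $u\in\cU(Y,\eta)$, with $\fq$ and $M_0$ as in Lemma \ref{lem:offset}. By the injectivity of $x\mapsto D^2Y(x)$, there are symmetric matrices $B_k^0$ with $\tr(B_k^0D^2Y(x))=\xi_k\cdot x$ and $|B_k^0|\le C|\xi_k|$. Set
\[
B_k=B_k^0-\frac{\tr(B_k^0M_0)+s_k}{\tr M_0}\,I.
\]
By Lemma \ref{lem:offset}, $|B_k|\le C(|\xi_k|+|s_k|)$. We scale the pairs once, independently of $u$, so that $|B_k|\le1/2$. Since $Y$ is harmonic,
\begin{equation}\label{eq:kink}
F_{B_k}(M_0+D^2Y)=\tr M_0+g_k.
\end{equation}

Let $\tau\in[0,\infty)^{m'}$ with $0<|\tau|=\sum_k\tau_k\le1$. Mollify $g_k$ at scale $|\tau|^{1/2}$ to obtain $\tilde g_k$, and put $v_k=\fq+Y+\sum_{l\le k}\tau_l\tilde g_l$. Both $\tilde g_k-g_k$ and $D^2v_k-M_0-D^2Y$ are $O(|\tau|^{1/2})$ uniformly on $\R^7$. By \eqref{eq:kink},
\[
v_k-\tau_kF_{B_k}(D^2v_k)=v_{k-1}-\tau_k\tr M_0+O(\tau_k|\tau|^{1/2}).
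\]
By \eqref{eq:verify}, $\cT_{F_{B_k},\tau_k}v_{k-1}=v_k+\tau_k\tr M_0+O(\tau_k|\tau|^{1/2})$. Let $S_\tau$ be the composition of these $m'$ operators, where those with $\tau_k=0$ are the identity and are omitted. The Lipschitz bound in the weighted norm gives
\begin{equation}\label{eq:expansion}
\Big\|S_\tau u-\fq-|\tau|\tr M_0-Y-\sum_k\tau_kg_k\Big\|_*\le C(\eta+|\tau|^{3/2}).
\end{equation}
This also holds for $\tau=0$.

\textbf{Step 4. Hitting the target.} Write each vector of a basis of $\cJ$, and its negative, as a nonnegative combination of the $j\sK g_k$. This produces a continuous map $v\mapsto\tau(v)\in[0,\infty)^{m'}$ with $|\tau(v)|\le C|v|$ and $\sum_k\tau_k(v)\,j\sK g_k=v$. The map $\Psi(v)=j\sK S_{\tau(v)}u-Y$ is continuous, and \eqref{eq:expansion} gives
\[
|\Psi(v)-v|\le C(\eta+|v|^{3/2}).
\]
Choose $\delta$ and then $\eta$ so small that the right-hand side is at most $\delta$ for $|v|\le2\delta$. By Brouwer's theorem, $v\mapsto Y'-Y+v-\Psi(v)$ has a fixed point $v$ in this ball. The word $S=\sK S_{\tau(v)}$ then satisfies $jSu=Y'$. The remainder bound follows from Step 1 and \eqref{eq:expansion}.
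\end{proof}

We use this lemma to rotate the cubic, and then rescale anisotropically.

\begin{proposition}[One amplification step]\label{prop:step}
There are $\eta\in(0,\eta_0]$, an integer $m$, numbers $\mu,\rho\in(0,1)$ and a matrix $Z$ with
\[
Z^7=\rho^7I,\qquad\mu\ge2\rho^2,
\]
such that the following holds. For every $u\in\cU(Y_0,\eta)$ there is a word $S$ of length at most $m$ with $\mu^{-1}(Su)(Z\,\cdot)\in\cU(Y_0,\eta/2)$.
\end{proposition}

\begin{proof}
Let $\Gamma\in SO(7)$ be the cyclic permutation of the coordinates, and put $Y_1=Y_0\circ\Gamma^{-1}$. Let $\mathcal G$ be the set of $Y\in\cO$ for which there are $\eta,m,C_2>0$ and $r\in(0,1]$ with the following property: every $u\in\cU(Y,\eta)$ admits a word $S$ of length at most $m$ and a quadratic polynomial $\fq$ such that
\begin{equation}\label{eq:goal}
|r^{-3}(Su)(rx)-\fq(x)-Y_1(x)|\le C_2|x|^{12}.
\end{equation}
Lemma \ref{lem:steer} shows that $Y_1\in\mathcal G$. The set $\mathcal G$ is open in $\cO$, since $\cU(Y',\eta/2)\subset\cU(Y,\eta)$ for $Y'$ close to $Y$.

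To see that it is closed, let $Y$ be in its closure. Choose $Y'\in\mathcal G$ within the distance $\delta$ that Lemma \ref{lem:steer} assigns to $Y$, and let $S$ be the word that the lemma gives for $u$ and $Y'$. Then $s^{-3}(Su)(s\,\cdot)\in\cU(Y',C_2s^9)$ for $0<s\le1$. For a fixed small $s$, the defining property of $Y'$ applies to this function. The identity
\[
\cT_{F,\tau}\big(s^{-3}f(s\,\cdot)\big)=s^{-3}(\cT_{F,s^2\tau}f)(s\,\cdot)
\]
lets us concatenate the two words, so $Y\in\mathcal G$. Since $\cO$ is connected, $Y_0\in\mathcal G$.

Take $\eta\le\eta_0$, $m$, $C_2$ and $r$ as in \eqref{eq:goal} for $Y_0$. For $\varepsilon\in(0,1)$ put
\[
D_\varepsilon=\operatorname{diag}(\varepsilon^9I_4,\varepsilon I_3),\qquad Z=r\Gamma D_\varepsilon,\qquad\mu=r^3\varepsilon^{11},\qquad\rho=r\varepsilon^{39/7}.
\]
Because $\Gamma$ is a $7$-cycle, $Z^7=r^7(\det D_\varepsilon)I=\rho^7I$. We have $Y_1(\Gamma D_\varepsilon x)=\varepsilon^{11}Y_0(x)$ and $|\Gamma D_\varepsilon x|\le\varepsilon|x|$. Thus \eqref{eq:goal} gives $\mu^{-1}(Su)(Z\,\cdot)\in\cU(Y_0,C_2\varepsilon)$. Finally, $\mu/\rho^2=r\varepsilon^{-1/7}$. Any sufficiently small $\varepsilon$ proves the proposition.
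\end{proof}

\subsection{The exponential lower bound}

Each operator in a word now becomes one regime.

\begin{theorem}[Sharpness of the exponential order]\label{thm:lower}
Let $d\ge7$ and $\gamma\ge0$. There are $K,\Lambda,T,c_0>0$ such that for every $L$ there is a model with $L$ regimes, two actions, $b=0$ and $\beta=0$, which satisfies Assumption \ref{ass} with these constants and for which
\[
\sup_{x,i}|D^2V(0,x,i)|\ge c_0e^{c_0L}.
\]
If $\gamma>0$, then also $\sup_{t,a}\|\pi^*(a\mid t,\cdot,\cdot)\|_\kappa\ge c_0e^{c_0L}$.
\end{theorem}

\begin{proof}
It suffices to treat $d=7$, since further coordinates can be uncontrolled Brownian motions that do not enter the rewards. Multiplying $h$, $r$ and $\gamma$ by a positive constant multiplies $V$ by that constant and leaves $\pi^*$ unchanged. We may therefore assume that
\[
\gamma\le\varepsilon_0/2,\qquad\text{where }\varepsilon_0=\frac{\mu\eta}{2m}
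\]
and the constants are those of Proposition \ref{prop:step}. Let $\lambda$ be uniform on the two actions.

\textbf{Step 1. The form of the model.} Let $\chi$ be a smooth cutoff equal to $1$ on $B_1$ and supported in $B_2$. Let $\psi$ be smooth and convex, with $0\le\psi\le|x|^2$, equal to $|x|^2$ on $B_{n_2}$, and with bounded derivatives of all positive orders. Put
\[
h=\chi(\cdot/n_1)Y_0+k\psi.
\]
Choosing $n_1$, then $k$, and then $n_2$ large gives $h\in\cU(Y_0,\eta)$.

Label the regimes $0,1,2,\dots$. Regime $0$ is absorbing, with $c=I$ for both actions and $r=-\Delta h$. Thus $V_0(t,\cdot)=h$. A regime $i\ge1$ has no running reward and jumps to $i-1$ at rate $1/\theta_i$.

The regimes $i\ge1$ are grouped into consecutive stages $n=0,1,\dots$, each with at most $m$ regimes. Put $O_n=\rho^{-n}Z^n$. A regime in stage $n$ has
\begin{equation}\label{eq:regime}
c_1=O_nO_n^\top,\qquad c_2=O_n(I+B)O_n^\top,\qquad\theta_i=\rho^{2n}\tau,
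\end{equation}
for some $|B|\le1/2$ and $\tau\in(0,1]$ to be chosen. The matrices $O_n$ take at most seven values, so $\Lambda$ and $K$ do not depend on the number of stages. Write $F_i(M)=\max\{\tr(c_1M),\tr(c_2M)\}$. Then $|H_i-F_i|\le\gamma\log2$.

\textbf{Step 2. Bounds valid for all these choices.} The function $V_i$ depends only on the regimes $0,\dots,i$. For $i\ge1$ the Hamiltonian is convex and independent of $x$. Hence $\frac12(V(t,x+x')+V(t,x-x'))$ is a supersolution in these regimes. It dominates $h$ at time $T$ and in regime $0$, so it dominates $V$. Thus $V_i(t,\cdot)$ is convex. Comparison with a single translate shows that it is Lipschitz.

The time difference quotients of $V$ solve a homogeneous linear system. The terminal value $\partial_tV_i(T,\cdot)$ vanishes for $i=0$ and is bounded by $C_*=7\Lambda\sup|D^2h|$ for $i\ge1$. The maximum principle and Markov's inequality give
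\[
|\partial_tV_i(0,\cdot)|\le C_*\mathbb P_i(\alpha_T\ne0)\le\frac{C_*}T\sum_l\theta_l\le\frac{C_*m}{(1-\rho^2)T}.
\]
Fix $T$ so that this is at most $\varepsilon_0/2$. Then $v_i=V_i(0,\cdot)$ satisfies $|v_i-\theta_iF_i(D^2v_i)-v_{i-1}|\le\theta_i\varepsilon_0$. By \eqref{eq:verify},
\begin{equation}\label{eq:onestep}
\sup|v_i-\cT_{F_i,\theta_i}v_{i-1}|\le\theta_i\varepsilon_0.
\end{equation}

\textbf{Step 3. Choosing the stages.} Let $i_n$ be the last regime before stage $n$, with $i_0=0$. Suppose that the earlier stages have been chosen so that
\[
u_n:=\mu^{-n}v_{i_n}(Z^n\,\cdot)\in\cU(Y_0,\eta).
\]
This holds for $n=0$. Let $S$ be the word that Proposition \ref{prop:step} gives for $u_n$. Use its pairs $(B,\tau)$ in \eqref{eq:regime}, in the order in which they are applied, to define stage $n$.

The change of variables $f\mapsto\mu^{-n}f(Z^n\,\cdot)$ turns $\cT_{F_i,\theta_i}$ into $\cT_{F_B,\tau}$. Summing the errors in \eqref{eq:onestep}, we get
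\[
\sup\big|u_{n+1}-\mu^{-1}(Su_n)(Z\,\cdot)\big|\le\frac{m\rho^{2n}\varepsilon_0}{\mu^{n+1}}\le\frac\eta2.
\]
Since $u_{n+1}$ is convex and Lipschitz, it belongs to $\cU(Y_0,\eta)$, and the induction continues.

By Lemma \ref{lem:offset}, $\sup|D^2u_n|\ge1$. Since $|Z^n|\le C\rho^n$,
\[
\sup|D^2v_{i_n}|\ge C^{-1}(\mu/\rho^2)^n\ge C^{-1}2^n,\qquad i_n\le mn.
\]
Take $n=\lfloor(L-1)/m\rfloor$ and add copies of regime $0$ until there are $L$ regimes. This proves the first assertion.

\textbf{Step 4. The policy.} Let $\gamma>0$ and $K_\pi=\sup_{t,a}\|\pi^*(a\mid t,\cdot,\cdot)\|_\kappa\ge1$. The function $U=V-h$ solves the linear policy-evaluation system for $\pi^*$, with terminal value zero. Rescale space by $K_\pi^{1/\kappa}$ and time by $K_\pi^{2/\kappa}$. In the new variables, the averaged covariance and the source term, including the entropy, are bounded in $C^{\kappa/2}$ independently of $L$.

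Condition on the regime path as in Lemma \ref{lem:ks}. The resulting scalar solutions are bounded by a constant times $T$. By (F3), their Hessians are bounded in the new variables. Averaging and scaling back gives $|D^2U|\le CK_\pi^{2/\kappa}$. The second assertion now follows from the first, after decreasing $c_0$.
\end{proof}

\begin{remark}
Step 4 shows that the value of a policy with a given H\"older constant has a Hessian bound independent of both $L$ and $Q$. The exponential growth is therefore caused by optimization. The absorbing regime is not essential: by Theorem \ref{thm:stability} below, the Hessian bound survives the addition of small rates that make the chain irreducible.
\end{remark}

\section{Applications: fast switching and unknown generators}\label{sec:app}

Two generators can be far apart and still lead to almost the same control problem, for instance when both mix rapidly to the same distribution. Theorem \ref{thm:value} allows us to compare problems through the bounded matrix
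\[
R(Q)=(I-Q)^{-1}.
\]
In this section the data $b,\sigma,r,h$ are fixed and satisfy Assumption \ref{ass}. We write $V^Q$ and $\pi^Q$ for the optimal value function and the optimal policy.

\subsection{Stability with respect to the resolvent}

\begin{theorem}[Stability of the optimal policy]\label{thm:stability}
Let $\kappa_2=2\kappa^2/27$. For any two generators $Q,Q'$ on $L$ regimes,
\[
\sup_t\|V^Q(t)-V^{Q'}(t)\|_2\le e^{CL}\|R(Q)-R(Q')\|^{\kappa_2}.
\]
If $\gamma>0$, the same bound holds for $\gamma\sup|\log\pi^Q-\log\pi^{Q'}|$.
\end{theorem}

\begin{proof}
Write $R,R'$ for the two resolvents and $U,U'$ for the two solutions with terminal value zero. We may assume $R\ne R'$. Put $\varepsilon=(\|R-R'\|/2)^{1/3}\in(0,1]$. Extend the coefficients to $t\in[-1,0]$ by their values at $t=0$, and let $N=e^{CL}$ be the bound of Theorem \ref{thm:value} on $[-1,T]$. Interpolating between the bounds on $\partial_tU$ and $\|U\|_{2+\kappa}$ gives
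\[
\|U(t)-U(s)\|_2\le CN|t-s|^{\kappa/3}\qquad\text{for }|t-s|\le1.
\]

Let $U^\varepsilon$ be the convolution of $U$ with a mollifier supported in $(0,\varepsilon^2)\times B_\varepsilon$. On sets of this size, $\nabla U$ and $D^2U$ oscillate by at most $CN\varepsilon^{2\kappa/3}$. Convolution commutes with $\partial_t$ and $Q$. Hence $U^\varepsilon$ solves the system with generator $Q$ on $[0,T]$, up to an error $CN\varepsilon^{2\kappa/3}$.

Define $\widehat U=R'(I-Q)U^\varepsilon$. Then
\[
\widehat U-U^\varepsilon=(R'-R)(U-QU)^\varepsilon,\qquad Q'\widehat U=QU^\varepsilon+(\widehat U-U^\varepsilon).
\]
Theorem \ref{thm:value} gives $|U-QU|\le N$. By the first identity, $\widehat U-U^\varepsilon$, its time derivative and its first two space derivatives are bounded by
\[
CN\|R-R'\|\varepsilon^{-2}\le CN\varepsilon.
\]
By the second identity, $\widehat U$ solves the system with generator $Q'$ up to an error $CN\varepsilon^{2\kappa/3}$. Also $|\widehat U(T)|\le CN\varepsilon$. The maximum principle bounds $\widehat U-U'$, and therefore
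\[
|U-U'|\le CN\varepsilon^{2\kappa/3}.
\]
Interpolating with $\|U-U'\|_{2+\kappa}\le2N$ gives $\|U-U'\|_2\le CN\varepsilon^{2\kappa^2/9}$. This is the first assertion. The second follows from \eqref{eq:gibbs}.
\end{proof}

\subsection{Averaging and estimation}

The first consequence concerns singular perturbations. It requires no assumption on the communication classes of the chain, and it gives convergence of the feedback policies as well as of the values.

\begin{corollary}[Fast-switching limits]
Let $Q^\varepsilon=\sum_{k=0}^n\varepsilon^{-k}Q_k$, where $Q_0,\dots,Q_n$ are arbitrary generators. As $\varepsilon\to0$, the functions $V^{Q^\varepsilon}$ and their first two space derivatives converge uniformly on $[0,T]\times\R^d\times\mathcal M$ at rate $O(\varepsilon^{\kappa_2})$. If $\gamma>0$, so does $\log\pi^{Q^\varepsilon}$, uniformly also in the action.
\end{corollary}

\begin{proof}
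The entries of $R(Q^\varepsilon)$ are rational functions of $\varepsilon$ with values in $[0,1]$ for $\varepsilon>0$. They therefore converge at rate $O(\varepsilon)$. Apply Theorem \ref{thm:stability} to $Q^\varepsilon$ and $Q^{\varepsilon'}$, and let $\varepsilon'\to0$.
\end{proof}

The second consequence concerns a learner who knows the coefficients but not the generator, and who sees the regime only at isolated times. For each $i$, suppose that we observe $n$ independent copies of $\alpha_{\mathbf e}$ with $\alpha_0=i$, where $\mathbf e$ is an independent exponential time of mean one. Let $\widehat R$ be the matrix of empirical frequencies. For $p\in(0,1)$ put
\[
\varepsilon_n=\Big(\frac2n\log\frac{2^LL}p\Big)^{1/2}.
\]
Let $\widehat Q$ be any generator with $\|R(\widehat Q)-\widehat R\|\le\varepsilon_n$, and set $\widehat Q=0$ if there is none.

\begin{corollary}[Estimation from snapshots]
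Let $\gamma>0$. For every generator $Q$, with probability at least $1-p$,
\[
\sup_{t,x,i,a}\big|\log\pi^{\widehat Q}-\log\pi^Q\big|\le\gamma^{-1}e^{CL}(2\varepsilon_n)^{\kappa_2}.
\]
\end{corollary}

\begin{proof}
Apply Hoeffding's inequality to each subset of $\mathcal M$ and each row. This gives
\[
\mathbb P\big(\|\widehat R-R(Q)\|>\varepsilon_n\big)\le2^LLe^{-n\varepsilon_n^2/2}=p.
\]
Outside this event $Q$ itself is a possible choice, so $\|R(\widehat Q)-R(Q)\|\le2\varepsilon_n$. Theorem \ref{thm:stability} completes the proof.
\end{proof}

The estimate $\widehat Q$ need not be close to $Q$, since snapshots cannot distinguish fast mixing from much faster mixing. The corollary shows that this distinction does not matter for the optimal policy.

\section{Conclusions}\label{sec:concl}

For a fixed number of regimes, the optimal value function of a uniformly elliptic regime-switching problem satisfies a $C^{2,\kappa}$ estimate that is independent of the switching rates. The generator enters only through the variation of its resolvent, which is at most $2(L-1)$. The resulting constant $e^{CL}$ has the correct order of growth, and the optimal policy is a H\"older continuous function of $(I-Q)^{-1}$. A learning rule that ignores the generator can therefore be paired with function classes that also ignore it, provided they allow for the number of regimes.

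Some questions are not settled here. The lower bound is proved for $d\ge7$ and a large ellipticity ratio, and we do not determine the growth in lower dimensions. The finite-horizon results assume bounded coefficients and a smooth terminal reward common to all regimes. They describe the target of an actor-critic method, and they do not prove convergence of a particular algorithm.

\end{document}
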